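\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\EO}{\mathrm{EO}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{\Large\bf A Simple Grouping Algorithm for Polymatroids with Side Constraints\\
-- Scheduling and Submodular Minimization without Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scheduling a multiclass queue subject to a performance requirement for each class amounts to
maximizing a linear function over a polymatroid with lower bounds on the variables.
The main theorem of Lu and Yao states that a combinatorial algorithm solves this problem,
by dividing the $n$ classes into priority groups, in time $O(n^3LP(n))$,
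where $LP(n)$ is the cost of a linear program with $n$ variables and $n$ constraints.
We give a short, self-contained proof.
Our algorithm repeatedly sorts an integer vector and adds a rounded greedy vector to it.
It solves no linear program, and needs only $O(n^4)$ function evaluations and
$O(n^5)$ additions, subtractions and comparisons.
One stage of it minimizes an arbitrary submodular function within the same bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a multiclass queue obeys strong conservation laws, its achievable performance vectors
form the base of a polymatroid; see Shanthikumar and Yao \cite{sy}.
The greedy algorithm of Edmonds \cite{edmonds} then shows that a priority rule optimizes any
linear objective. This is no longer true once each class must be guaranteed a minimum
level of performance.

Lu and Yao \cite{ly} studied the problem with these side constraints.
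Their main result (Theorem 6 and \S4.1 of \cite{ly}) is that a combinatorial algorithm
finds an optimal solution of the following form in time $O(n^3LP(n))$.
The classes are divided into groups, which are served in order of priority.
Each group has one lead class, and every other class is held at its lower bound.
An $O(n^4LP(n))$ bound for submodular function minimization (SFM) is derived from this.
Their argument maintains a hierarchy of subgroups, which are validated by linear programs
and dissolved when validation fails.

In this paper we prove the result by forming the groups in a different way.
The solution has all the properties asserted in \cite{ly}, and the effort is
$O(n^4\EO+n^5)$, where $\EO$ is the cost of evaluating the set function.
An evaluation counts as one operation in \cite{ly}, and $LP(n)=\Omega(n^2)$ because
the data of a linear program must be read. Hence our bound is $O(n^3LP(n))$ whichever
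solver defines $LP(n)$. We neither use nor analyze the subgroup procedure of \cite{ly}.

The groups are determined by at most $n$ nested instances of SFM, so we recall what
existing SFM algorithms give.
The first combinatorial strongly polynomial ones are due to Iwata, Fleischer and Fujishige
\cite{iff} and to Schrijver \cite{schrijver}.
Orlin \cite{orlin} reached $O(n^5\EO+n^6)$, and Nagano \cite{nagano} extended that bound to
parametric families. Iwata and Orlin \cite{io} gave a simpler, slightly slower method.
The simplest algorithm we know, and the work closest to ours, is that of Kamiyama
\cite{kamiyama}. It is fully combinatorial, meaning that it needs no multiplication or
division, and takes $O(n^5\EO+n^6)$ for one minimization.
None of these bounds implies $O(n^3LP(n))$ unless $LP(n)$ is assumed to be at least cubic.
Cutting plane methods do attain the required running time. Indeed, $n$ calls to the
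algorithm of Ene and Nguyen \cite{en} are faster than our algorithm. That route is not
combinatorial, however, and depends on the analysis of a volumetric barrier and of
Newton's method.

We borrow the implication graph from \cite{iff}, and from \cite{kamiyama} the idea of
finding its arcs by accumulating greedy vectors.
The new point is to normalize these vectors, so that the accumulation never has to be restarted,
either after a new arc or after a new group. The running time then follows from the fact that a bounded
sum of integers cannot keep increasing.
No convex combination of vertices is stored, no linear system is solved, and no cycle of the
graph is contracted. Remarks \ref{rem:credit} and \ref{rem:compare} give
detailed attributions and a comparison.

The paper proceeds as follows. Two elementary lemmas are proved in \S\ref{sec:prelim}.
In \S\ref{sec:side} we show which groups give an optimal solution, and in
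\S\ref{sec:alg} we compute them; Theorems \ref{thm:main} and \ref{thm:cost}
together form the main theorem. We turn to SFM in \S\ref{sec:sfm}.

\section{Preliminaries}
\label{sec:prelim}

Let $E=\{1,\dots,n\}$ and $x(A)=\sum_{w\in A}x_w$. We write $S+w$ for $S\cup\{w\}$ and
$S-w$ for $S\setminus\{w\}$. Monotonicity is always meant in the weak sense, and ties in
sorting are broken arbitrarily. A set function $h$ is {\it submodular} if
$h(A)+h(B)\ge h(A\cup B)+h(A\cap B)$ for all $A,B$, or equivalently,
\begin{equation}
\label{dr}
h(A\cup D)-h(A)\ \ge\ h(B\cup D)-h(B),\qquad A\subseteq B,\quad D\cap B=\emptyset .
\end{equation}

\subsection{Balanced Vectors}

Throughout the paper,
\[
s:=4n,\qquad M:=ns=4n^2,\qquad \beta(k):=sk(n-k).
\]

\begin{defn}{\rm
A vector $z\in\mathbb{R}^E$ is {\it balanced} on $X\subseteq E$ if
$z(S)\le\beta(|S|)$ for all $S\subseteq X$.
}\end{defn}

The zero vector is balanced on every set. If $z$ is balanced on $X$, then $z_w\le\beta(1)<M$
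for all $w\in X$. Case (i) of the next lemma is from \cite{kamiyama}; see also \cite{kw}.

\begin{lem}
\label{lem:bal}{\rm
Let $z$ be balanced on $X$, and list $X$ in decreasing order of $z$.
Suppose that $a\in\mathbb{R}^E$ satisfies $a(P)\le0$ for every initial segment $P$ of this list,
and that either (i) $a_w\ge-s$ for all $w$, or (ii) $a_w\le s$ for all $w$.
Then $z+a$ is balanced on $X$.
}\end{lem}

\begin{pf}
Let $S\subseteq X$ and $k=|S|$. We may assume that $S$ is not an initial segment.
In case (i), let $P$ be the shortest initial segment containing $S$, let $u$ be its last element,
and put $S'=S-u$.
In case (ii), let $P$ be the longest initial segment contained in $S$, let $u$ be the first
element outside $P$, and put $S'=S+u$.
Read upper signs in case (i) and lower signs in case (ii). Then
$|S'|=k\mp1$ and $|P|=k\pm j$ for some $j\ge1$, and
\[
a(S)\le a(P)+js\le js,\qquad z(S)\le z(P)\mp jz_u,\qquad z(S)=z(S')\pm z_u .
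\]
Eliminating $z_u$ gives
\[
(j+1)z(S)\le z(P)+jz(S')\le\beta(k\pm j)+j\beta(k\mp1)=(j+1)\,[\beta(k)-js].
\]
Hence $z(S)+a(S)\le\beta(k)$.
\end{pf}

\subsection{Submodular Functions on a Directed Graph}
\label{sec:graph}

Let $g$ be submodular on the subsets of $V$, and consider a directed graph on $V$, possibly with
cycles. A set is {\it closed} if no arc leaves it. Unions and intersections of closed
sets are closed. Let $R_v$ be the set of vertices reachable from $v$, including $v$.
Then $I(S):=\{v\in V:R_v\subseteq S\}$ is the largest closed subset of $S$.
Put $Q_v:=I(R_v-v)$ and
\begin{equation}
\label{eta}
\eta:=\max\bigl(\{0\}\cup\{g(R_v)-g(Q_v):v\in V\}\bigr),\qquad
\hat g(S):=g(I(S))+\eta\,|S\setminus I(S)| .
\end{equation}
Note that $\hat g(S)\ge g(I(S))$, and that $\hat g=g$ on closed sets.

\begin{lem}
\label{lem:ext}{\rm
The function $\hat g$ is submodular, and $\hat g(S+w)-\hat g(S)\le\eta$ for all $S\subseteq V$
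and $w\in V$.
}\end{lem}

\begin{pf}
We first show that the submodular function $\phi(J):=g(J)-\eta|J|$ is decreasing on closed sets.
Let $J\subsetneq J'$ be closed, and choose $v\in J'\setminus J$ with $|R_v|$ smallest.
Each $w\in Q_v$ lies in $J'$ and has $|R_w|<|R_v|$, so it lies in $J$.
Conversely, $J\cap R_v$ is a closed subset of $R_v-v$. Thus $J\cap R_v=Q_v$, and
\[
g(J\cup R_v)-g(J)\le g(R_v)-g(Q_v)\le\eta .
\]
So $\phi(J\cup R_v)\le\phi(J)$. Repeating this with $J\cup R_v$ in place of $J$
leads to $\phi(J')\le\phi(J)$.

Now $I(S\cap T)=I(S)\cap I(T)$ and $I(S\cup T)\supseteq I(S)\cup I(T)$. Therefore
\begin{align*}
\phi(I(S))+\phi(I(T))&\ge\phi(I(S)\cup I(T))+\phi(I(S)\cap I(T))\\
&\ge\phi(I(S\cup T))+\phi(I(S\cap T)).
\end{align*}
Thus $\phi(I(\cdot))$ is submodular and decreasing. Both claims follow, as
$\hat g(S)=\phi(I(S))+\eta|S|$.
\end{pf}

\section{Side Constraints: Feasible and Optimal Groupings}
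\label{sec:side}

Let $f$ be submodular on the subsets of $E$ with $f(\emptyset)=0$, let $d\in\mathbb{R}^E$, and let
$c_1\ge\cdots\ge c_n\ge0$. The problem is
\begin{equation}
\label{lp}
\max\Bigl\{\sum_{k\in E}c_kx_k:\ x(A)\le f(A),\ A\subseteq E;\ \ x\ge d\Bigr\}.
\end{equation}
In the polymatroid setting $f$ is also increasing and $d\ge0$, but we need neither property.
Put $h(A):=f(A)-d(A)$, a submodular function. The problem is feasible exactly when $x=d$ is
feasible, that is, when $h\ge0$. As in \cite{ly}, we assume this.

Call $F$ a {\it minimizer above} $C$ if $F$ minimizes $h$ among the sets that contain $C$.
Starting from $G^{(0)}=\emptyset$, and until $G^{(m)}=E$, let
\begin{equation}
\label{chain}
\ell_i:=\min(E\setminus G^{(i-1)}),\qquad C_i:=G^{(i-1)}+\ell_i,\qquad
G^{(i)}:=\mbox{a minimizer above }C_i .
\end{equation}
The $i$-th {\it group} is $G_i:=G^{(i)}\setminus G^{(i-1)}$, and its {\it lead} is $\ell_i$.
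By construction,
\begin{equation}
\label{order}
\ell_1<\cdots<\ell_m,\qquad \ell_i=\min G_i .
\end{equation}
Define $x$ by
\begin{equation}
\label{sol}
x_k=d_k,\quad k\in G_i-\ell_i;\qquad
x_{\ell_i}=f(G^{(i)})-f(G^{(i-1)})-d(G_i-\ell_i).
\end{equation}
Thus $x_{\ell_i}-d_{\ell_i}=h(G^{(i)})-h(G^{(i-1)})$, and $x(G^{(i)})=f(G^{(i)})$ for every $i$.

\begin{lem}
\label{lem:feas}{\rm
For each $i$ we have $x_{\ell_i}\ge d_{\ell_i}$ and
\begin{equation}
\label{within}
x(A)\le f(G^{(i-1)}\cup A)-f(G^{(i-1)}),\qquad A\subseteq G_i .
\end{equation}
Moreover, $x$ is feasible in (\ref{lp}).
}\end{lem}

\begin{pf}
Each of $G^{(0)},\dots,G^{(m)}$ is a minimizer above itself. So the difference
$h(G^{(i-1)}\cup A)-h(G^{(i-1)})$ is nonnegative for all $A\subseteq G_i$.
For $A=G_i$ this gives $x_{\ell_i}\ge d_{\ell_i}$, and for $\ell_i\notin A$ it gives (\ref{within}).
If $\ell_i\in A$, the difference is at least $h(G^{(i)})-h(G^{(i-1)})=x(A)-d(A)$ by (\ref{chain}),
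which is again (\ref{within}).
For any $A\subseteq E$, (\ref{within}) and (\ref{dr}) give
$x(A\cap G_i)\le f(A\cap G^{(i)})-f(A\cap G^{(i-1)})$. These inequalities add up to $x(A)\le f(A)$.
\end{pf}

\begin{thm}
\label{thm:opt}{\rm
The vector $x$ in (\ref{sol}) is optimal in (\ref{lp}).
}\end{thm}

\begin{pf}
Let $d+u$ be feasible, so that $u\ge0$, and put $c_{\ell_{m+1}}:=0$. By (\ref{order}),
\[
\sum_kc_ku_k\le\sum_ic_{\ell_i}u(G_i)=\sum_i(c_{\ell_i}-c_{\ell_{i+1}})\,u(G^{(i)})
\le\sum_i(c_{\ell_i}-c_{\ell_{i+1}})\,h(G^{(i)}).
\]
For $u=x-d$, both inequalities are equalities.
\end{pf}

\section{The Grouping Algorithm}
\label{sec:alg}

It remains to compute the sets in (\ref{chain}). The algorithm finds $G^{(i)}$ in its $i$-th
{\it stage}. It keeps integer vectors $z^v\in\mathbb{Z}^E$, one for each $v\in E$, and one more
vector $y\in\mathbb{Z}^E$. Their components may be thought of as accumulated evidence, which
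becomes conclusive at the threshold $M$. If $z^v_w\ge M$, then class $w$ belongs in a group
no later than that of $v$. If $y_w\ge M$, then $w$ does not belong in the current group.

Initially $i=1$ and all $z^v=0$. The vectors $z^v$ are never reset.

\bigskip
\noindent{\bf Step 1. ({\it Opening a Stage})}
Set $C:=C_i$ and $y:=0$.

\medskip
\noindent{\bf Step 2. ({\it Testing the Group})}
Let $V:=\{w\in E\setminus C:y_w<M\}$, and let $g(S):=h(C\cup S)$ for $S\subseteq V$.
Take the graph on $V$ with an arc $(v,w)$ whenever $z^v_w\ge M$, and define $R_v$, $Q_v$, $\eta$
and $\hat g$ as in \S\ref{sec:graph}.
If $\eta>0$, go to Step 3. Otherwise set $G^{(i)}:=C\cup V$. Stop if this set is $E$;
if it is not, increase $i$ by one and go to Step 1.

\medskip
\noindent{\bf Step 3. ({\it Choosing the Active Vector})}
Take $v\in V$ with $g(R_v)-g(Q_v)=\eta$.
\begin{itemize}
\item[(A)] If $2[g(R_v)-g(V)]\ge\eta$, the active vector is $z^v$. Put $L:=R_v$, and list $E$ in
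decreasing order of $z^v$.
\item[(B)] Otherwise the active vector is $y$. Put $L:=Q_v$, and list $E$ in increasing order of $y$.
\end{itemize}
Let $\delta:=g(V)-g(L)$. Thus $\delta\le-\eta/2$ in case (A), and $\delta>\eta/2$ in case (B).

\medskip
\noindent{\bf Step 4. ({\it Updating})}
For $w\in V\setminus L$, let $B_w$ consist of $L$ and the elements of $V$ listed before $w$, and put
\[
q_w:=\hat g(B_w+w)-\hat g(B_w),\qquad a_w:=\lfloor 2nq_w/\delta\rfloor .
\]
Put $a_w:=0$ for all other $w\in E$. Add $a$ to the active vector and go to Step 2.

\bigskip

Since $L$ and $V$ are closed, the $q_w$ add up to $\delta$. By Lemma \ref{lem:ext},
$q_w\le\eta\le2|\delta|$. Hence every update satisfies
\begin{equation}
\label{step}
n\le a(E)\le2n;\qquad a_w\ge-s\ \mbox{ in case (A)};\qquad a_w\le s\ \mbox{ in case (B)}.
\end{equation}
The next lemma shows that the threshold is never reached wrongly.

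\begin{lem}
\label{lem:inv}{\rm
Suppose that stage $i$ is reached, and let $F$ be any minimizer above $C_i$.
\begin{itemize}
\item[(a)] Throughout stages $1,\dots,i$, every $z^v$ with $v\in F$ is balanced on $E\setminus F$.
\item[(b)] Throughout stage $i$, the vector $y$ is balanced on $F$.
\end{itemize}
}\end{lem}

\begin{pf}
The vectors start at zero, so we assume the claims before an update and verify them after it.
In stages $1,\dots,i$ we have $C\subseteq F$. Put $K:=F\cap V$.
By (a), $z^v_w<M$ for $v\in F$ and $w\notin F$, so $K$ is closed.
For a set $P$, write $P_w$ for its elements listed before $w$.

(a) Suppose $z^v$ is active and $v\in F$. Then $L=R_v\subseteq K$.
Take an initial segment of $E\setminus F$ in the list, and let $P$ be its part in $V$.
The vector $a$ vanishes on the rest of the segment.
For $w\in P$ we have $B_w\subseteq K\cup P_w$, so
$q_w\ge\hat g((K\cup P_w)+w)-\hat g(K\cup P_w)$.
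Sum over $w\in P$, and put $J:=I(K\cup P)\supseteq K$. We obtain
\[
q(P)\ \ge\ \hat g(K\cup P)-\hat g(K)\ \ge\ g(J)-g(K)\ \ge\ h(F\cup J)-h(F)\ \ge\ 0 .
\]
The third inequality is (\ref{dr}) with $A=C\cup K$, $B=F$ and $D=J\setminus K$.
Since $\delta<0$, it follows that $a(P)\le0$. By (\ref{step}), case (i) of Lemma \ref{lem:bal} applies.

(b) Suppose $y$ is active in stage $i$. By (b), $y_w<M$ on $F$, so $F=C\cup K$. Hence
$\hat g(S)\ge g(I(S))\ge h(F)=\hat g(K)$ for all $S\subseteq V$.
Take an initial segment of $F$ in the reversed list, along which $y$ is decreasing, and let $P$
be its part in $V\setminus L$. Again $a$ vanishes on the rest of the segment.
Every element of $K\setminus P$ lies in $L$ or precedes all of $P$ in the original list.
So $B_w\supseteq(K\setminus P)\cup P_w$ for $w\in P$, and summing as before gives
\[
q(P)\ \le\ \hat g(K)-\hat g(K\setminus P)\ \le\ 0 .
\]
Since $\delta>0$, it follows that $a(P)\le0$. By (\ref{step}), case (ii) of Lemma \ref{lem:bal} applies.
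\end{pf}

\begin{thm}
\label{thm:main}{\rm
The algorithm terminates with sets $G^{(1)},\dots,G^{(m)}$ that satisfy (\ref{chain}).
Consequently the leads satisfy (\ref{order}), and the vector (\ref{sol}) satisfies
(\ref{within}) and is an optimal solution of (\ref{lp}).
}\end{thm}

\begin{pf}
There are at most $n$ stages, and each is finite by Lemma \ref{lem:count} below.
Consider the end of stage $i$, and let $F$ be a minimizer above $C=C_i$.
By Lemma \ref{lem:inv}, $F=C\cup K$ with $K\subseteq V$ closed.
Since $\eta=0$, Lemma \ref{lem:ext} shows that $\hat g$ is decreasing. Thus
$h(C\cup V)=\hat g(V)\le\hat g(K)=h(F)$, and $C\cup V$ is a minimizer above $C_i$.
Lemma \ref{lem:feas} and Theorem \ref{thm:opt} give the rest.
\end{pf}

The delay version in \cite{ly} minimizes $\sum_kc_kx_k$ subject to $x(A)\ge b(A)$ and $x\le d$,
with $b$ supermodular and $b(\emptyset)=0$. Changing the signs of $x$, $b$ and $d$ turns it into (\ref{lp}).

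\subsection{The Complexity of the Algorithm}

\begin{lem}
\label{lem:count}{\rm
Each $z^v$ is updated at most $8n^2$ times in the whole run, and $y$ is updated at most $8n^2$ times
in each stage.
}\end{lem}

\begin{pf}
Component $w$ of the active vector can change only if $w\in V\setminus L$, and then its value
is below $M$. In case (A) this is because $w\notin R_v$, and in case (B) because $w\in V$.
By (\ref{step}), the increase is at most $2n+(n-1)s\le M$ in case (A), and at most $s\le M$ in case (B).
So the components stay below $2M$, and their sum stays below $2nM$.
This sum starts at zero and grows by at least $n$ in each update.
There are therefore at most $2M=8n^2$ updates.
\end{pf}

\begin{thm}
\label{thm:cost}{\rm
The algorithm can be carried out with $O(n^4)$ evaluations of $f$ and $O(n^5)$ additions, subtractions
and comparisons. In particular, with evaluations at unit cost, its effort is $O(n^3LP(n))$.
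}\end{thm}

\begin{pf}
A component that has reached $M$ is not updated again, except when $y$ is reset.
So the graph changes only $O(n^2)$ times. After each change, graph search finds all $R_v$
and all $Q_v=\{w\in R_v:v\notin R_w\}$ in $O(n^3)$ operations.

By Lemma \ref{lem:count} there are at most $16n^3$ updates. It suffices to show that the remaining
work in one pass through Steps 2--4 is $O(n)$ evaluations of $f$ and $O(n^2)$ operations.
A pass sorts one vector and uses $O(n)$ values of $h$, each of which takes one evaluation and $O(n)$
operations. The sets $I(B_w)$ are found together in $O(n^2)$ operations, because an element $u$
enters them once the last element of $R_u$ has been added.
Products with integers up to $2n$ are formed by repeated addition.
Finally, $a_w$ is found by comparing $2nq_w$ with successive multiples of $\delta$, in
$O(|a_w|+1)$ operations, and (\ref{step}) implies $\sum_w|a_w|\le2ns+2n=O(n^2)$.
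\end{pf}

Every number that occurs is a polynomially bounded integer, or a combination of values of $f$ and $d$
with polynomially bounded integer coefficients. Thus the algorithm is strongly polynomial.

\subsection{Consequences for Queueing Scheduling}

For a permutation $\pi$ of $E$, the greedy vector $x^\pi$ of $f$ has components
$x^\pi_{\pi_j}=f(\{\pi_1,\dots,\pi_j\})-f(\{\pi_1,\dots,\pi_{j-1}\})$.
By Edmonds \cite{edmonds}, the greedy vectors of a submodular $f$ with $f(\emptyset)=0$ have convex hull
\[
\calb(f)=\{x:\ x(A)\le f(A),\ A\subseteq E;\ \ x(E)=f(E)\}.
\]
Strong conservation laws \cite{sy} say that, for some such $f$, the performance of every admissible
policy lies in $\calb(f)$ and the priority rule $\pi$ has performance $x^\pi$.
As in \cite{ly}, randomizing among priority rules yields the corresponding convex combination.

\begin{thm}
\label{thm:queue}{\rm
Under strong conservation laws and feasible side constraints $x\ge d$, the objective $\sum_kc_kx_k$ is
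maximized by a policy that gives priority to the groups in the order $G_1,\dots,G_m$ and
randomizes the priorities inside each group. Every non-lead class $k$ receives exactly $d_k$.
}\end{thm}

\begin{pf}
Let $f_i(A):=f(G^{(i-1)}\cup A)-f(G^{(i-1)})$ for $A\subseteq G_i$.
By (\ref{sol}) and (\ref{within}), the restriction of $x$ to $G_i$ lies in $\calb(f_i)$.
It is therefore the expected greedy vector of $f_i$ under some random ordering of $G_i$.
Concatenating these orderings gives a random priority rule with performance $x$.
Any admissible policy that meets the side constraints has a performance vector feasible in (\ref{lp}),
so by Theorem \ref{thm:opt} it does no better.
\end{pf}

\section{Submodular Function Minimization}
\label{sec:sfm}

The algorithm applies directly to any submodular function. No transformation into a polymatroid
and no lower bound on the values is needed.

\begin{thm}
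\label{thm:sfm}{\rm
Let $\psi$ be submodular on the subsets of $E$. One stage of the algorithm, with $h=\psi$ and
$C=\emptyset$, returns a minimizer of $\psi$. It uses $O(n^4)$ evaluations and $O(n^5)$ additions,
subtractions and comparisons.
}\end{thm}

\begin{pf}
The proof in \S\ref{sec:alg} that a stage returns a minimizer above $C$, and the count of operations,
used only that $h$ is submodular and that $C$ does not shrink from one stage to the next.
\end{pf}

This contains the $O(n^4LP(n))$ bound of \cite{ly}. It also improves by a factor of $n$ the bound of
\cite{kamiyama}, which is the best we know for a fully combinatorial algorithm.

\begin{rem}
\label{rem:credit}{\rm
Although the proof of the main theorem quotes no outside result, several ingredients are known.
The construction in \S\ref{sec:side} amounts to Edmonds' greedy algorithm for the function
$S\mapsto\min_{A\supseteq S}h(A)$, and its verification follows Lemma 4 and Theorem 5 of \cite{ly}.
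The implication graph, the quantity $\eta$, and a case split at $\eta/2$ go back to \cite{iff}.
Extending a submodular function from closed sets to all sets by a linear penalty is a standard
device; see \cite{schrijver,dvz}.
Case (i) of Lemma \ref{lem:bal}, with its proof, is essentially Lemma 3.12 of \cite{kamiyama}, and the
inequality $q(P)\ge0$ in Lemma \ref{lem:inv} corresponds to Lemma 3.11 there.
Quadratic invariants of this kind were used earlier by Kuszmaul and Westover \cite{kw} for the
variable-processor cup game.
Retaining work between related problems is the theme of parametric flow \cite{ggt}, and
avoiding restarts is also central to \cite{en}.
\hfill$\Box$
}\end{rem}

\begin{rem}
\label{rem:compare}{\rm
Three changes separate our argument from that of \cite{kamiyama}.
First, that algorithm works on strongly connected components and keeps their order consistent with the
graph, by a sorting routine that exchanges values along arcs. The invariants must then be carried
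through these exchanges. With $\hat g$ any order may be used, and this part of the proof disappears.
Second, it starts a new vector for every arc, because its invariant depends on the current $\eta$.
After division by $\delta$ the invariant has no scale, so $O(n^2)$ updates pay for all the arcs
leaving a vertex.
Third, it discards one component after as many as $n^2$ unsuccessful updates.
Here the vector $y$ makes all the deletions of a stage in $O(n^2)$ updates.
The last two changes are what bring all the groups within the bound of Lu and Yao.
\hfill$\Box$
}\end{rem}

\end{document}
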